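# Memory curves of recurrent networks: What do the subspace methods compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballarin, Grigoryeva and Ortega introduced the orthogonalized subspace method (OSM) and its averaged version (OSM+) to evaluate the memory curve of a linear echo state network without inverting the state covariance. We ask what these methods return once the Krylov matrix has been rounded. We prove that, to leading order, they return the memory curve of a delay line, whatever the spectrum of the reservoir. For reservoirs of size $N$ in a random orthonormal basis and almost every spectral radius, this holds for rounding to nearest, with no probabilistic error model, at every precision between $120\log_2N$ and $o(N)$ bits. For symmetric and leaky Gaussian reservoirs the resulting error is of order $N$. Under a Gaussian error model we also find the limit of the output lag by lag, and we compare it with the true limit for reservoirs with i.i.d. entries. As the spectral radius tends to one, the mean true profile is a Laplace tail, while the computed one is logistic.

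## 1 Introduction

A recurrent network can only use those past inputs that its state still encodes. The standard measure of this ability is the ***memory curve*** $(\mathrm{MC}_\tau)_{\tau\ge0}$ of Jaeger (2002), which gives the share of the variance of the input at lag $\tau$ that a linear readout can recover. For a controllable linear network with $N$ neurons and white noise input, the curve sums to $N$ (Jaeger, 2002; Gonon et al., 2020). The memories of such networks therefore differ only in the shape of the curve.

Computing this shape is delicate. Ballarin et al. (2024) traced the memory deficits reported in the literature to the ill-conditioning of the Krylov matrix. They proposed to read the curve off the right singular vectors of that matrix (OSM) and to average the result over random input masks (OSM+). Later work cites these methods as the remedy (Jeon and Kim, 2026).

Two observations prompt our question. The output of OSM sums to $N$ for *every* matrix with $N$ rows, so a correct total says nothing about accuracy. Moreover, in exact arithmetic the output is the same for all controllable masks, so the fluctuations that OSM+ averages out are caused by rounding. Averaging helps only if they are centered at the true curve. *Where are they centered?*

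Two strands of the literature are close to this question. The first derives memory curves analytically: for orthogonal and cyclic reservoirs (White et al., 2004; Rodan and Tiňo, 2011), in continuous time (Hermans and Schrauwen, 2010), and with noisy states (Couillet et al., 2016; Guan et al., 2024). There the noise belongs to the network, whereas here it belongs to the computation. The second strand shows that rounding lifts small singular values. Boutsikas et al. (2023) give perturbation bounds and experiments, and Dexter et al. (2024) and Ma et al. (2026) prove lower bounds for stochastically rounded rectangular matrices. We need a statement of this kind for square matrices and deterministic rounding. We know of no earlier error analysis of OSM.

Our contribution has two parts. First, we prove that the output of OSM on the correctly rounded Krylov matrix, with $p$ bits, is within $O(\sqrt{Np})$ in $\ell^1$ of a unit step at lag $N$ (Theorem 3.3). For the i.i.d. and orthogonal reservoirs in the experiments of Ballarin et al. (2024), the true curve happens to be such a step to leading order. For symmetric and leaky reservoirs it is not, and both methods misplace a positive fraction of the memory (Corollary 3.4).

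Second, we resolve the step lag by lag. We find the true profile around lag $N$ for i.i.d. reservoirs (Theorem 2.4), a regime that Ballarin et al. (2024) leave open. Under a Gaussian error model we also find the computed profile (Theorem 4.3). The two differ at every spectral radius (Corollary 4.5).

Section 2 deals with exact memory curves. Sections 3 and 4 study the computed ones, at scale $N$ and at scale one. Section 5 discusses a well-conditioned alternative and the limits of our analysis, and Section 6 concludes.

### 1.1 Notation

Vectors are bold, $\mathbb M_{N,m}$ is the space of real $N\times m$ matrices, $\mathbb M_N=\mathbb M_{N,N}$, and $\rho(A)$ is the spectral radius. Columns are indexed from $0$. We allow $m=\infty$ when the rows are square summable. The letter $c$ denotes constants that may change from line to line, and $c_r$ may depend on $r$.

For $X\in\mathbb M_{N,m}$ with $m\ge N$, let $\ell(X)=(\ell_\tau(X))_{\tau\ge0}$ be the diagonal of the orthogonal projection onto the row space of $X$, extended by zeros. If $X$ has rank below $N$, we project onto any $N$-dimensional subspace containing the row space, as a thin singular value decomposition does. Thus $0\le\ell_\tau\le1$ and $\sum_\tau\ell_\tau=N$. We write $\mathrm{DL}_\tau=\mathbf 1_{\{\tau<N\}}$ for the memory curve of the ***delay line***.

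## 2 Exact Memory Curves

Consider the network $\mathbf x_t=A\mathbf x_{t-1}+\mathbf Cz_t$, where $A\in\mathbb M_N$, $\rho(A)<1$, $\mathbf C\in\mathbb R^N$, and $(z_t)$ is white noise. Put $\mathbf k_\tau=A^\tau\mathbf C$ and $K_m=(\mathbf k_0|\cdots|\mathbf k_{m-1})$. The pair $(A,\mathbf C)$ is ***controllable*** if $K_N$ is invertible, and in that case
$$\mathrm{MC}_\tau=\mathbf k_\tau^\top(K_\infty K_\infty^\top)^{-1}\mathbf k_\tau=\ell_\tau(K_\infty).$$
OSM evaluates $\ell$ on the stored version of $K_m$. OSM+ averages this over $L$ independent masks, with $A$ fixed.

### 2.1 Memory as a Tail Probability

The next statement is classical Hardy space theory in the language of memory (see Garcia et al., 2016). It contains the mask neutrality theorem of Ballarin et al. (2024) for white noise.

**Proposition 2.1 (Blaschke formula).** *Let $(A,\mathbf C)$ be controllable, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$, and put*
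$$B(z)=\prod_{i=1}^N\frac{z-\lambda_i}{1-\lambda_iz}=z^N\frac{\det(I-A/z)}{\det(I-zA)}=\sum_{n\ge0}b_nz^n .$$
*Then $\sum_nb_n^2=1$ and*
$$\mathrm{MC}_\tau=\sum_{n>\tau}b_n^2. \tag{2.1}$$
*Moreover, $\ell(K_m)$ does not depend on $\mathbf C$.*

*Proof.* Identify sequences with power series in $H^2$. The row space of $K_\infty$ consists of the functions $\mathbf w^\top(I-zA)^{-1}\mathbf C$. It has dimension $N$, so it equals $\{g(z)/\det(I-zA):\deg g<N\}$. This space does not depend on $\mathbf C$, and neither do its truncations.

The spectrum is closed under conjugation, so $B$ is a Blaschke product and this space is $H^2\ominus BH^2$. The functions $z^jB$, $j\ge0$, form an orthonormal basis of $BH^2$. Hence $\mathrm{MC}_\tau=1-\sum_j\langle z^\tau,z^jB\rangle^2=1-\sum_{n\le\tau}b_n^2$. ∎

For a probability measure $\mu$ with compact support in the open unit disc, define
$$\Pi_\mu(\theta)=\int\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}\,d\mu(\lambda),\qquad \delta(\mu)=\int_0^{2\pi}|\Pi_\mu(\theta)-1|\,\frac{d\theta}{2\pi}.$$
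The Fourier coefficients of $\Pi_\mu$ are the moments of $\mu$. Therefore $\delta(\mu)\ge|\int\lambda^kd\mu|$ for all $k\ge1$, and $\delta(\mu)=0$ exactly when all these moments vanish.

**Proposition 2.2 (Limit shape).** *Consider controllable pairs with $\rho(A_N)\le r<1$ whose empirical spectral measures $\mu_N$ converge weakly to $\mu$. Then*
$$\mathrm{MC}_{\lfloor xN\rfloor}\to\frac1{2\pi}\big|\{\theta:\Pi_\mu(\theta)>x\}\big|$$
*at every continuity point $x>0$ of the right side, and $N^{-1}\|\mathrm{MC}-\mathrm{DL}\|_1\to\delta(\mu)$.*

*Proof.* Let $\mathcal T$ take the value $n$ with probability $b_n^2$. Then $\mathrm{MC}_\tau=\mathbb P(\mathcal T>\tau)$ and $\|\mathrm{MC}-\mathrm{DL}\|_1=\mathbb E|\mathcal T-N|$. The argument of $B(e^{i\theta})$ has derivative $N\Pi_{\mu_N}(\theta)$, and $\Pi_{\mu_N}\to\Pi_\mu$ uniformly. By Parseval's identity,
$$\mathbb Ee^{ia\mathcal T/N}=\int_0^{2\pi} B(e^{i(\theta+a/N)})\overline{B(e^{i\theta})}\,\frac{d\theta}{2\pi}\to\int_0^{2\pi} e^{ia\Pi_\mu(\theta)}\frac{d\theta}{2\pi}.$$
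Also $\mathbb E(\mathcal T/N)^2=\int\Pi_{\mu_N}^2\,d\theta/2\pi$ is bounded, so $\mathcal T/N$ is uniformly integrable. ∎

**Example 2.3 (Symmetric and leaky reservoirs).** Let $X$ have i.i.d. standard Gaussian entries, and rescale each of the following matrices to spectral radius $\rho<1$.

**(a)** For $X+X^\top$, the limit $\mu$ is the semicircle law on $[-\rho,\rho]$, so $\delta(\mu)\ge\rho^2/4$. At $\theta=0$ and $\theta=\pi/2$, the function $\Pi_\mu$ takes the values $4/(1+\sqrt{1\mp\rho^2})-1$. For $\rho=0.9$, the limit curve thus lies strictly between $0$ and $1$ from lag $0.71N$ to lag $1.78N$.

**(b)** For $(1-\alpha)I+\alpha X/\sqrt N$ with leak rate $\alpha\in(0,1]$, the limit $\mu$ is uniform on a disc with center $a=\rho(1-\alpha)$. By the mean value property, $\Pi_\mu$ is the Poisson kernel at $a$. The curve descends between the lags $\frac{1-a}{1+a}N$ and $\frac{1+a}{1-a}N$, and $\delta(\mu)=\frac4\pi\arcsin a$.

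### 2.2 The Profile Around Lag $N$

For reservoirs with i.i.d. entries we have $\delta(\mu)=0$, and a finer scale is needed. Let $X$ have real i.i.d. entries with mean zero and variance one. Bordenave et al. (2022, Theorems 1.1 and 1.2) prove that $\rho(X)/\sqrt N\to1$ in probability. They also prove that $\det(I-zX/\sqrt N)$ converges in law, locally uniformly in the unit disc, to
$$f(z)=\sqrt{1-z^2}\,\exp\Big(-\sum_{k\ge1}\xi_k\frac{z^k}{\sqrt k}\Big),$$
where the $\xi_k$ are i.i.d. real standard Gaussians.

**Theorem 2.4 (True profile).** *Let $A=\rho X/\rho(X)$ with $0<\rho<1$, and put $q=\rho^2=e^{-\varepsilon}$. Suppose that $(A,\mathbf C)$ is controllable with probability tending to one. Write $f(\rho/z)/f(\rho z)=\sum_{n\in\mathbb Z}\beta_nz^n$ on $|z|=1$. Then $(\mathrm{MC}_{N+j})_{j}$ converges in finite-dimensional distributions to $\mathcal M_j=\sum_{n>j}\beta_n^2$, and*
$$\sum_{n\in\mathbb Z}\mathbb E[\beta_n^2]\,s^n=\frac{(1-q)^2(1+q^2-2q^2s)}{(1-q/s)(1-qs)(1-q^2s^2)},\qquad|s|=1. \tag{2.2}$$
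*In particular:*

**(i)** *$\displaystyle 1-\mathbb E\mathcal M_{-j}=\frac{1+q+2q^2}{(1+q)^2(1+q^2)}\,q^j$ for all $j\ge0$.*

**(ii)** *As $\rho\to1$, $\mathbb E\mathcal M_{\lfloor x/\varepsilon\rfloor}\to\int_x^\infty\frac12e^{-|y|}dy$.*

**(iii)** *For every $\rho$ there is a $j$ with $\mathbb E\mathcal M_j+\mathbb E\mathcal M_{-1-j}\ne1$.*

*Proof.* Since $f$ has no zeros, $z^{-N}B(z)$ converges in law, uniformly on the circle, to $U(z)=f(\rho/z)/f(\rho z)$. The convergence claim follows from (2.1).

For signs $e_i=\pm1$, the Gaussian moment generating function gives
$$\mathbb E\prod_if(z_i)^{e_i}=\prod_i(1-z_i^2)^{(e_i-1)/2}\prod_{i<j}(1-z_iz_j)^{-e_ie_j}.$$
Hence, for $|z|=|w|=1$ and $s=zw$,
$$\mathbb E[U(z)U(w)]=\frac{(1-q)^2}{(1-q/s)(1-qs)}\cdot\frac{1+q^2-qz/w-qw/z}{(1-qz^2)(1-qw^2)}.$$
The coefficient of $z^nw^n$ on the left is $\mathbb E\beta_n^2$. In the last fraction, the monomials with equal powers of $z$ and $w$ sum to $(1+q^2-2q^2s)/(1-q^2s^2)$. This proves (2.2).

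Write the right side of (2.2) as $R(s)/(1-q/s)$, with $R$ analytic in $|s|<1/q$. Then $\mathbb E\beta_{-n}^2=R(q)q^n$ for $n\ge0$, and summing over $n\ge j$ gives (i). At $s=e^{ia\varepsilon}$, (2.2) tends to $1/(1+a^2)$, which gives (ii). Equality for all $j$ in (iii) would make (2.2) invariant under $s\mapsto1/s$. But (2.2) has a simple pole at $q$ and a double pole at $1/q$. ∎

## 3 Subspace Methods in Floating-Point Arithmetic

We quantify the stability of the reservoir by constants $M\ge1$ and $0<r<1$ such that
$$\|A^s\|\le Mr^s\quad\text{for all }s\ge0. \tag{3.1}$$

### 3.1 A Floor Under the Squeezing Forces a Step

Ballarin et al. (2024) observed that the distance from $\mathbf k_\tau$ to the span of its predecessors typically decays superexponentially, and they called this ***Krylov subspace squeezing***. The next lemma shows that without squeezing the curve must be close to a step. An arithmetic that cannot resolve the squeezing therefore loses the shape of the curve.

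**Lemma 3.1.** *Let $X\in\mathbb M_{N,m}$ have columns $\mathbf x_\tau$. Let $d_\tau>0$ satisfy $\|\mathbf x_\tau\|\le2d_\tau$ and $d_{\tau+s}\le Mr^sd_\tau$, and put $Y=(\mathbf x_0/d_0|\cdots|\mathbf x_{N-1}/d_{N-1})$. Suppose that all but $N_0$ rows of $Y$ are at distance at least $\eta\in(0,1]$ from the span of the preceding rows, or that the same holds for the columns. Then*
$$\|\ell(X)-\mathrm{DL}\|_1\le2N_0+c_r\Big(\sqrt{N(2+\log(1/\eta))}+\log M\Big).$$

*Proof.* Put $\Lambda=\sqrt{N(2+\log(1/\eta))}$ and delete the $N_0$ exceptional rows or columns. The singular values of the remaining matrix have product at least $\eta^N$, and their squares sum to at most $4N$. Since $\sigma\le e^{\sigma^2/2}$, any subset of them has product at most $e^{2N}$. If $k$ of them are below $e^{-\Lambda}$, then $\eta^N\le e^{2N-k\Lambda}$, so $k\le\Lambda$. By interlacing, $\|Y^\top\mathbf w\|\ge e^{-\Lambda}\|\mathbf w\|$ on a subspace $E$ of dimension at least $N-N_0-\Lambda$.

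Let $\mathbf w\in E$ be a unit vector and put $\mathbf v=X^\top\mathbf w$. Since $d_j\ge d_{N-1}/M$ for $j<N$,
$$\|\mathbf v\|\ge\frac{e^{-\Lambda}d_{N-1}}M,\qquad\sum_{\tau\ge N+s}v_\tau^2\le\frac{4M^2d_{N-1}^2r^{2s}}{1-r^2}.$$
So there is an integer $s\le c_r(\Lambda+\log M)$ such that every unit vector in $X^\top E$ has squared mass at least $1-1/N$ on the lags below $N+s$. Summing over an orthonormal basis of $X^\top E$ gives $\sum_{\tau<N+s}\ell_\tau\ge\dim E-1$. Therefore
$$\|\ell-\mathrm{DL}\|_1=2\Big(N-\sum_{\tau<N}\ell_\tau\Big)\le2(N_0+\Lambda+s+1).\qquad∎$$

### 3.2 Rounding to Nearest

We use binary floating-point numbers with $p$ significant bits and unbounded exponent, and we put $u=2^{-p}$. Their spacing at $x\neq0$ is $h(x)=2^{\lfloor\log_2|x|\rfloor+1-p}$, which lies in $(u|x|,2u|x|]$. Rounding to nearest is the map
$$\mathrm{fl}(x)=x+h(x)\,\psi\big(x/h(x)\big),\qquad\psi(t)=\mathrm{round}(t)-t.$$
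We study $\ell(\mathrm{fl}(K_m))$. That is, the Krylov matrix is computed exactly, each entry is rounded once, and the singular value decomposition is exact.

We need an elementary estimate of Turán type.

**Lemma 3.2.** *Let $g(\rho)=1+\sum_{l=1}^kc_l\rho^{m_l}$, where $k\le3$, the $c_l$ are real, and $1\le m_l<N$ are integers. For $0<t<1$, the set $\{\rho\in[0,1]:|g(\rho)|\le t\}$ has measure at most $12Nt^{1/3}$.*

*Proof.* The set is a union of at most $2N$ intervals. Let $[\rho_*-\Delta,\rho_*]$ be one of them and put $\gamma=1-\Delta/3$. The interval contains $\gamma^j\rho_*$ for $0\le j\le3$. Let $\mathcal Dg(\rho)=g(\gamma\rho)$. The operator $\prod_l(\mathcal D-\gamma^{m_l})$ maps $g$ to the constant $\prod_l(1-\gamma^{m_l})\ge(\Delta/3)^3$. Evaluating at $\rho_*$ bounds this constant by $8t$. Hence $\Delta\le6t^{1/3}$. ∎

**Theorem 3.3 (OSM returns the delay line).** *Let $N\ge3$ and $p\ge120\log_2N$. Let $\widetilde A\in\mathbb M_N$ be invertible, let $\widetilde{\mathbf C}\ne\mathbf 0$, and let $Q$ be a Haar distributed orthogonal matrix. There is a set $\mathcal R\subset(0,1)$ of measure at most $cN^{-2}$, depending only on $\widetilde A$, $\widetilde{\mathbf C}$ and $p$, with the following property. If $\rho\in(0,1)\setminus\mathcal R$, $\mathbf C=Q\widetilde{\mathbf C}$, and $A=\rho\,Q\widetilde AQ^\top$ satisfies (3.1), then for all $N\le m\le\infty$,*
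$$\mathbb E\,\|\ell(\mathrm{fl}(K_m))-\mathrm{DL}\|_1\le c_r\big(\sqrt{Np}+\log M\big).$$

The proof rotates one row of $Q$ in a plane. This single angle makes the rounding errors in the corresponding row of $K_N$ almost four-wise independent. The use of Fourier coefficients to establish such independence goes back to quantization theory (Sripad and Snyder, 1977).

*Proof.* Put $\mathbf y_\tau=\rho^\tau\widetilde A^\tau\widetilde{\mathbf C}$ and $d_\tau=\|\mathbf y_\tau\|$, so that $\mathbf k_\tau=Q\mathbf y_\tau$. Note that $u\le N^{-120}$.

*Step 1: removing resonant radii.* A ***test vector*** is a sum $\mathbf v=\sum_{l=1}^kn_l\mathbf y_{\tau_l}/h_l$ in which

- $1\le k\le4$ and $0\le\tau_1<\dots<\tau_k<N$;
- the $n_l$ are integers with $1\le|n_l|\le N^2$;
- each $h_l$ is a power of two in $[uN^{-3}d_{\tau_l},\,2ud_{\tau_l}]$.

For fixed $\rho$ there are at most $c(N^3\log N)^4\le cN^{13}$ test vectors. As $\rho$ ranges over $[N^{-2},1)$, at most $c(N^4\log N)^4\le cN^{17}$ tuples $(\tau_l,n_l,h_l)_l$ occur.

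Fix a tuple and project $\mathbf v$ on the direction of $\mathbf y_{\tau_1}$. This gives
$$\|\mathbf v\|\ge|n_1|\frac{d_{\tau_1}}{h_1}|g(\rho)|\ge\frac{|g(\rho)|}{2u},$$
where $g$ is as in Lemma 3.2, with coefficients that do not depend on $\rho$. Let $\mathcal R$ consist of $(0,N^{-2})$ and of the radii for which some test vector has norm below $u^{-1/2}$. By the lemma, $|\mathcal R|\le N^{-2}+cN^{18}u^{1/6}\le cN^{-2}$. From now on, $\rho\notin\mathcal R$.

*Step 2: rotating one row.* Let $\mathbf q_1,\dots,\mathbf q_N$ be the rows of $Q$, and fix $i\le N-2$. For an independent uniform angle $\phi$, replace $\mathbf q_i$ by $\mathbf q_i\cos\phi+\mathbf q_{i+1}\sin\phi$. This preserves the joint law of the first $i$ rows. Row $i$ of $K_N$ becomes the vector $\mathbf x(\phi)$ with entries
$$x_\tau(\phi)=\langle\mathbf q_i,\mathbf y_\tau\rangle\cos\phi+\langle\mathbf q_{i+1},\mathbf y_\tau\rangle\sin\phi .$$
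A uniform unit vector $\mathbf q$ satisfies $\mathbb P(|\langle\mathbf q,\mathbf v\rangle|\le t\|\mathbf v\|)\le c\sqrt N\,t$. So, outside an event of probability $c/N$,
$$|\langle\mathbf q_i,\mathbf v\rangle|\ge u^{-1/4}\quad\text{for all test vectors }\mathbf v, \tag{3.2}$$
$$|x_\tau(\phi)|\ge N^{-3}d_\tau\quad\text{for all }\tau<N. \tag{3.3}$$

Given $Q$, cut the circle wherever some $|x_\tau(\phi)|$ equals $N^{-3}d_\tau$ or a power of two in $[N^{-3}d_\tau,d_\tau]$. This produces at most $cN\log N$ arcs, and those shorter than $N^{-3}$ have total length at most $c/N$. At a cost of $c/N$ in probability, we may thus condition on a $Q$ satisfying (3.2) and on $\phi$ lying in an arc $I$ of length at least $N^{-3}$ on which (3.3) holds. Then $\phi$ is uniform on $I$. The spacings $h_\tau=h(x_\tau(\phi))$ are constant on $I$ and lie in the range allowed for test vectors.

*Step 3: approximate independence.* Let $\mathbf n\in\mathbb Z^N$ have between one and four nonzero entries, each of modulus at most $N^2$. By (3.2), $\sum_\tau n_\tau x_\tau(\phi)/h_\tau=R\cos(\phi-\phi_0)$ with $R\ge u^{-1/4}$. Van der Corput's lemma gives
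$$\Big|\frac1{|I|}\int_Ie^{2\pi\mathrm iR\cos(\phi-\phi_0)}d\phi\Big|\le cN^3R^{-1/2}\le cN^{-12}.$$
The Erdős–Turán–Koksma inequality bounds the discrepancy of a probability measure $\nu$ on a torus of dimension at most four by $c\,(H^{-1}+\sum_{0<\|\mathbf n\|_\infty\le H}|\widehat\nu(\mathbf n)|)$. Taking $H=N^2$, any four of the variables $x_\tau/h_\tau$ modulo one have joint discrepancy at most $cN^{-2}$.

Put $\psi_\tau=\psi(x_\tau/h_\tau)$. The Koksma–Hlawka inequality bounds an integration error by the discrepancy times the variation of the integrand (see Kuipers and Niederreiter, 1974, for both inequalities). Powers of $\psi$ have bounded variation on a period. So every mixed moment of order at most four of the $\psi_\tau$ is within $cN^{-2}$ of its value for independent uniform variables on $[-\frac12,\frac12]$.

Let $P$ be a fixed orthogonal projection of rank $n\ge1$. The polynomial $(\|P\boldsymbol\psi\|^2-n/12)^2$ has degree four, and its mean under independent uniform variables is at most $cn$. The moduli of its coefficients sum to at most $(N\sqrt n+n)^2\le4N^2n$. Its mean under our law is therefore also at most $cn$. By Chebyshev's inequality,
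$$\mathbb P\big(\|P\boldsymbol\psi\|<1/5\big)\le\mathbb P\big(\|P\boldsymbol\psi\|^2<n/24\big)\le c/n. \tag{3.4}$$

*Step 4: the floor.* Put $D=\mathrm{diag}(d_\tau)_{\tau<N}$, $F=\mathrm{diag}(h_\tau/d_\tau)_{\tau<N}$, and $Y=\mathrm{fl}(K_N)D^{-1}$. Row $i$ of $Y$ is $D^{-1}\mathbf x(\phi)+F\boldsymbol\psi$.

Let $V$ be spanned by the first $i-1$ rows of $Y$ together with $D^{-1}\mathbf x(0)$ and $D^{-1}\mathbf x(\pi/2)$. This space does not depend on $\phi$, and it contains $D^{-1}\mathbf x(\phi)$. Let $P$ project onto $(F^{-1}V)^\perp$, which has dimension at least $N-i-1$. The distance from row $i$ to the span of the preceding rows is at least
$$\mathrm{dist}(F\boldsymbol\psi,V)\ge uN^{-3}\|P\boldsymbol\psi\|.$$
By (3.4) and Step 2, it is below $\eta=uN^{-3}/5$ with probability at most $c/(N-i-1)$.

Summing over $i$, the number $N_0$ of such rows satisfies $\mathbb EN_0\le c\log N$. We also have $\|\mathrm{fl}(\mathbf k_\tau)\|\le2d_\tau$, $d_{\tau+s}\le Mr^sd_\tau$, and $\log(1/\eta)\le cp$. Lemma 3.1 completes the proof. ∎

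Some radii have to be excluded. For $\widetilde A=I$ and $\rho=1/2$, the rounded matrix has rank one.

**Corollary 3.4 (An error of order $N$).** *Let $A$ be one of the reservoirs of Example 2.3, with independent standard Gaussian masks. Let $120\log_2N\le p_N=o(N)$, and let $m_N\ge N$ and $L_N\ge1$ be arbitrary. For almost every $\rho\in(0,1)$, the curve $\widehat{\mathrm{MC}}$ that OSM or OSM+ obtains from the rounded Krylov matrices satisfies, in probability,*
$$\frac1N\|\widehat{\mathrm{MC}}-\mathrm{DL}\|_1\to0,\qquad\frac1N\|\widehat{\mathrm{MC}}-\mathrm{MC}\|_1\to\delta(\mu).$$
*The second limit is at least $\rho^2/4$ for symmetric reservoirs and equals $\frac4\pi\arcsin(\rho(1-\alpha))$ for leaky ones.*

*Proof.* The pair $(A/\rho,\mathbf C)$ is almost surely controllable, and its law is orthogonally invariant. We may therefore rotate it by an independent Haar matrix and apply Theorem 3.3 conditionally. By Fubini's theorem, $\int_0^1\sum_N\mathbb P(\rho\in\mathcal R_N)\,d\rho<\infty$. Hence $\mathbb P(\rho\in\mathcal R_N)\to0$ for almost every $\rho$.

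In the symmetric case, (3.1) holds with $r=\rho$ and $M=1$. With probability tending to one, a real Gaussian matrix has an eigenvector matrix of condition number at most $N^4$ (Banks et al., 2020, Theorem 1.7). So in the leaky case we can take $M=N^4$.

Since $\|\ell-\mathrm{DL}\|_1\le2N$ always, we obtain $\mathbb E\|\ell-\mathrm{DL}\|_1=o(N)$ for OSM. Convexity of the norm gives the same for OSM+. The second limit follows from Proposition 2.2. ∎

The corollary includes $m=\infty$, where OSM is exact before rounding. The error is thus not a truncation effect.

### 3.3 Propagated Errors

In practice, each column is computed from the preceding one. If the errors are modeled as random, the same conclusion holds without a random basis or exceptional radii, and also at fixed precision.

**Proposition 3.5.** *Let $A$ satisfy (3.1), let $N\ge2$, and suppose that $Mu\le(1-r)/2$. Let $\widehat K_m$ have columns $\widehat{\mathbf k}_0=\mathbf C\neq\mathbf 0$ and $\widehat{\mathbf k}_\tau=A\widehat{\mathbf k}_{\tau-1}+\|\widehat{\mathbf k}_{\tau-1}\|\mathbf e_\tau$, where $\|\mathbf e_\tau\|\le u$. Suppose that, given the past, $\langle\mathbf e_\tau,\mathbf n\rangle$ has a density bounded by $\Gamma\geq 1$ for every unit vector $\mathbf n$. Then*
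$$\mathbb E\|\ell(\widehat K_m)-\mathrm{DL}\|_1\le c_r\big(\sqrt{N\log(MN\Gamma)}+\log M\big).$$

*Proof.* The norm $|\mathbf x|_*=\sup_sr^{-s}\|A^s\mathbf x\|$ satisfies $\|\mathbf x\|\le|\mathbf x|_*\le M\|\mathbf x\|$ and $|\widehat{\mathbf k}_\tau|_*\le(r+Mu)|\widehat{\mathbf k}_{\tau-1}|_*$. So $d_\tau=\|\widehat{\mathbf k}_\tau\|$, which is almost surely positive, decays as required in Lemma 3.1 with rate $(1+r)/2$.

For $1\le\tau<N$, choose a unit vector $\mathbf n$ orthogonal to the earlier columns. Since $d_\tau\le Md_{\tau-1}$, we have $\mathbb P(|\langle\widehat{\mathbf k}_\tau,\mathbf n\rangle|<\eta d_\tau)\le2\eta M\Gamma$. Apply the column version of the lemma with $\eta=(MN\Gamma)^{-1}$, for which $\mathbb EN_0\le2$. ∎

## 4 The Shape of the Computed Step

For i.i.d. reservoirs, the true and the computed curves are both steps at scale $N$. To compare them lag by lag, we adopt the Gaussian model of smoothed analysis (Sankar et al., 2006). Throughout this section, $\widehat K_m$ has columns
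$$\widehat{\mathbf k}_\tau=\mathbf k_\tau+\eta\,d_\tau\mathbf g_\tau,\qquad d_\tau=\|\mathbf k_\tau\|, \tag{4.1}$$
where the $\mathbf g_\tau$ are independent standard Gaussian vectors, drawn afresh for each mask. We assume that $m-N\to\infty$ and that $\eta\ge N^{-\kappa}$ for some fixed $\kappa>0$. A relative error $u$ per column corresponds to $\eta=u/\sqrt N$, so fixed precision is included. Constants may depend on the sequence of reservoirs, but not on $N$.

### 4.1 A Universal Limit

The following condition says that the power iteration has converged to working precision by lag $N/2$.

**Definition 4.1.** A sequence $(A_N,\mathbf C_N)$ ***settles*** at rate $\rho\in(0,1)$ if there are monic real polynomials $\pi_N$ of a fixed degree $n\geq1$, with roots in $|z|\le\rho$, such that

- **(S1)** $\|A^s\|\le N^{c}\rho^s$ for all $s\geq0$;
- **(S2)** $d_{\tau+1}/d_\tau\to\rho$, uniformly in $\tau\ge N/2$;
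- **(S3)** $\|\pi_N(A)\mathbf k_\tau\|=o(\eta d_\tau)$, uniformly in $\tau\ge N/2$.

**Proposition 4.2.** *Let $\rho(A)=\rho$, and let the mask be an independent standard Gaussian vector. Then (S1)–(S3) hold in probability if $A$ is symmetric, and also if $A=\rho X/\rho(X)$ where $X$ has i.i.d. standard Gaussian entries.*

The proof is in Appendix A.

We now describe the limit. Let $T=(T_{ab})_{a,b\ge0}$ be the random array whose first $k$ rows are distributed as $G_1^{-1}G_2$ for every $k$. Here $G_1\in\mathbb M_k$ and $G_2\in\mathbb M_{k,\infty}$ have independent standard Gaussian entries. These laws are consistent, as one sees by projecting orthogonally to the last column of $G_1$. The array is a real analogue of the one in Pickrell (1987).

Each $T_{ab}$ is standard Cauchy. The matrix $Z=(\rho^{a+b+1}T_{ab})$ therefore satisfies $\sum_{a,b}\mathbb E|Z_{ab}|^{1/2}<\infty$, and it is almost surely Hilbert–Schmidt. For $a,b\ge0$, define
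$$\mathcal L_{-1-a}=1-\big(ZZ^\top(I+ZZ^\top)^{-1}\big)_{aa},\qquad\mathcal L_b=\big(Z^\top Z(I+Z^\top Z)^{-1}\big)_{bb}. \tag{4.2}$$
This is the diagonal of the projection onto the row space of $(I\,|\,Z)$. Its law depends only on $\rho$.

**Theorem 4.3 (Computed profile).** *If $(A_N,\mathbf C_N)$ settles at rate $\rho$, then*
$$\big(\ell_{N+j}(\widehat K_m)-\mathbf 1_{\{j<0\}}\big)_{j\ge-N}\longrightarrow\big(\mathcal L_j-\mathbf 1_{\{j<0\}}\big)_{j\in\mathbb Z}$$
*in law in $\ell^1(\mathbb Z)$, where the left side is extended by zeros.*

*Proof.* For $t<N$, let $P_t$ project onto the orthogonal complement of $\widehat{\mathbf k}_0,\dots,\widehat{\mathbf k}_{t-1}$. It has rank $N-t$ almost surely. We show that near lag $N$, this projection removes the signal and leaves only the errors.

*Step 1: predicting one column.* Let $\zeta_1,\dots,\zeta_n$ be the roots of $\pi_N$. For a fixed integer $J$, put
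$$\chi(x)=\prod_{i=1}^n\Big(x^J-\frac1J\sum_{l=1}^J\zeta_i^lx^{J-l}\Big)=\sum_{l=0}^{nJ}\alpha_lx^{nJ-l},\qquad\alpha_0=1.$$
This polynomial is real and divisible by $\pi_N$, and the quotient has bounded coefficients. By (S2) and (S3), uniformly in $t\ge2N/3$,
$$\mathbf k_t+\sum_{l\ge1}\alpha_l\mathbf k_{t-l}=\chi(A)\mathbf k_{t-nJ}=o(\eta d_t).$$
Since $P_t\widehat{\mathbf k}_{t-l}=\mathbf 0$ for $l\geq1$, it follows that
$$P_t\mathbf k_t=\eta d_t\,P_t\sum_{l\ge1}a_l\mathbf g_{t-l}+o(\eta d_t),\qquad a_l=\alpha_ld_{t-l}/d_t.$$

The sequence $(\alpha_l\rho^{-l})$ is a convolution of $n$ sequences. Each is a unit mass at $0$ minus a sequence of $\ell^1$ norm at most $1$ and $\ell^2$ norm at most $J^{-1/2}$. Young's inequality and (S2) give $\|\mathbf a\|\le2^{n+1}J^{-1/2}$ for large $N$.

Regard $\mathbf a$ as a vector in $\mathbb R^t$. The vectors $\sum_{l=1}^ta_l'\widehat{\mathbf k}_{t-l}/d_{t-l}$ with $\mathbf a'\perp\mathbf a$ are jointly independent of $\sum_la_l\mathbf g_{t-l}$. They span a subspace of $\ker P_t$ of dimension at least $t-1$. Hence $\mathbb E\|P_t\sum_la_l\mathbf g_{t-l}\|^2\le(N-t+1)\|\mathbf a\|^2$. Since $J$ is arbitrary, uniformly in $2N/3\le t<N$,
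$$\|P_t\mathbf k_t\|_{L^2}=o\big(\eta d_t\sqrt{N-t+1}\big). \tag{4.3}$$

*Step 2: predicting all later columns.* Fix $\rho<r_0<r<1$ and let $3N/4\le t<N$. For $t-n<\tau\le t$ we have $\|P_t\mathbf k_\tau\|\le\|P_\tau\mathbf k_\tau\|$, which is controlled by (4.3).

From these $n$ initial values, $\tau\mapsto P_t\mathbf k_\tau$ obeys the linear recurrence with characteristic polynomial $\pi_N$. By (S2) and (S3), the forcing term is $o(\eta d_tr_0^{\tau-t})$. The companion matrices of the $\pi_N$ are bounded and have spectral radius at most $\rho$, so their $s$-th powers are $O(r_0^s)$ uniformly in $N$. Variation of constants gives, uniformly in $t$ and in $\tau\ge t$,
$$\|P_t\mathbf k_\tau\|_{L^2}=o\big(\eta d_t\sqrt{N-t+1}\;r^{\tau-t}\big). \tag{4.4}$$

*Step 3: tightness.* Multiplying $\widehat K_m$ by $\widehat K_N^{-1}$ preserves its row space. So $\ell_{N+j}(\widehat K_m)$ is given by (4.2), with $Z$ replaced by the matrix
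$$Z^{(N)}_{ab}=\frac{\langle\mathbf n_t,\widehat{\mathbf k}_\tau\rangle}{\langle\mathbf n_t,\widehat{\mathbf k}_t\rangle},\qquad t=N-1-a,\quad\tau=N+b,$$
padded with zeros. Here $\mathbf n_t$ is a unit normal to the columns of $\widehat K_N$ other than $\widehat{\mathbf k}_t$. It is independent of $\mathbf g_t$ and $\mathbf g_\tau$.

The denominator divided by $\eta d_t$ has density at most one, so its absolute moment of order $-2/3$ is bounded. Hölder's inequality gives
$$\mathbb E|Z^{(N)}_{ab}|^{1/2}\le c\,\bigg(\frac{\|\langle\mathbf n_t,\mathbf k_\tau\rangle\|_{L^2}+\eta d_\tau}{\eta d_t}\bigg)^{1/2}.$$
If $t\ge3N/4$, then $\mathbf n_t$ lies in the range of $P_t$, and (4.4) and (S2) bound the fraction by $c\sqrt{a+2}\,r^{a+b}$. If $t<3N/4$, then (S1) bounds it by $N^{c}\rho^{\tau-t}$. This is at most $cr^{a+b}$, because $\tau-t\ge N/4$.

These bounds on $\mathbb E|Z^{(N)}_{ab}|^{1/2}$ are summable and uniform in large $N$. Hence the part of $Z^{(N)}$ outside the corner $a,b<k$ tends to zero as $k\to\infty$, in Hilbert–Schmidt norm and in probability, uniformly in large $N$.

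*Step 4: the corners.* Fix $k$ and put $t=N-k$. By the definition of $Z^{(N)}$,
$$P_t\widehat{\mathbf k}_{N+b}=\sum_{a<k}Z^{(N)}_{ab}\,P_t\widehat{\mathbf k}_{N-1-a}.$$
Choose an orthonormal basis of the range of $P_t$ that depends only on $\mathbf g_0,\dots,\mathbf g_{t-1}$. In this basis, by (4.4) and (S2), the $2k$ vectors $P_t\widehat{\mathbf k}_\tau/(\eta d_\tau)$ with $t\le\tau<N+k$ converge jointly in law to independent standard Gaussian vectors of $\mathbb R^k$. Also $d_{N+b}/d_{N-1-a}\to\rho^{a+b+1}$. So the corner of $Z^{(N)}$ converges in law to that of $Z$.

Together with Step 3, this shows that $Z^{(N)}\to Z$ in law in Hilbert–Schmidt norm. The two operators in (4.2) depend continuously on $Z$ in trace norm, so their diagonals converge in $\ell^1$. ∎

### 4.2 Comparison With the True Profile

**Proposition 4.4 (Logistic law).** *For all $\rho$ and $j$, $\mathbb E\mathcal L_j+\mathbb E\mathcal L_{-1-j}=1$. As $\rho^2=e^{-\varepsilon}\to1$,*
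$$\mathbb E\mathcal L_{\lfloor x/\varepsilon\rfloor}\to\frac1{1+e^x}.$$

*Proof.* Let $T_k$ be the $k\times k$ corner of $T$. The row space of $(I\,|\,T_k)$ is a uniformly distributed $k$-dimensional subspace of $\mathbb R^{2k}$. So is its orthogonal complement, the row space of $(-T_k^\top\,|\,I)$. Hence $-Z^\top$ has the law of $Z$, and the first claim follows from (4.2).

For the second claim, we use the standard leave-one-out argument for sample covariance matrices. Fix $y>|x|$ and put $k=\lfloor y/\varepsilon\rfloor$ and $q=\rho^2$. Let $G\in\mathbb M_{k,\infty}$ have columns $\rho^\tau\mathbf g_\tau$, with $\mathbf g_\tau$ independent standard Gaussian vectors in $\mathbb R^k$. The span of the first $k$ rows of $(I\,|\,Z)$ is distributed as the row space of $G$, with lags shifted by $k$. Thus $\mathbb E\mathcal L_j\ge\mathbb E\ell_{k+j}(G)$ for $j\ge-k$.

Put $S=GG^\top$, $S_\tau=S-q^\tau\mathbf g_\tau\mathbf g_\tau^\top$, $\sigma=\mathrm{tr}\,S^{-1}$, and $\varphi(t)=t/(1+t)$. By the Sherman–Morrison formula,
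$$\ell_\tau(G)=\varphi\big(q^\tau\mathbf g_\tau^\top S_\tau^{-1}\mathbf g_\tau\big),\qquad0\le\mathrm{tr}\,S_\tau^{-1}-\sigma\le\|S_\tau^{-1}\|.$$
The matrix $S_\tau$ dominates $e^{-2y}$ times a $k\times k$ Wishart matrix with $2k$ degrees of freedom. So $\mathbb E\,\mathrm{tr}\,S_\tau^{-2}\le c_y/k$ for large $k$. Given $S_\tau$, the form $\mathbf g_\tau^\top S_\tau^{-1}\mathbf g_\tau$ has mean $\mathrm{tr}\,S_\tau^{-1}$ and variance $2\,\mathrm{tr}\,S_\tau^{-2}$. Therefore
$$\mathbb E|\ell_\tau(G)-\varphi(q^\tau\sigma)|\le c_yq^\tau/\sqrt k.$$

Now $\varepsilon\sum_\tau\ell_\tau(G)=\varepsilon k\to y$, while $\varepsilon\sum_\tau\varphi(q^\tau\sigma)$ is within $\varepsilon$ of $\log(1+\sigma)$. Hence $\sigma\to e^y-1$ in probability. Whenever $\varepsilon j\to x$, we obtain $\liminf\mathbb E\mathcal L_j\ge\varphi(e^{-x}(1-e^{-y}))$.

Letting $y\to\infty$ gives the lower bound $1/(1+e^x)$. Applying this bound at $-1-j$ and using the first claim gives the matching upper bound. ∎

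**Corollary 4.5 (The limit of OSM+).** *Consider the reservoirs of Proposition 4.2 in the model (4.1). As $N,L\to\infty$, the output of OSM+ at lag $N+j$ converges in probability to $\mathbb E\mathcal L_j$. For Gaussian i.i.d. reservoirs and every $\rho\in(0,1)$, there is a $j$ at which the error of OSM+ does not tend to zero in probability.*

*Proof.* Theorem 4.3, applied along subsequences that settle almost surely, gives $\mathbb E[\ell_{N+j}\,|\,A,\mathbf C]\to\mathbb E\mathcal L_j$ in probability. By boundedness, the same holds for $\mathbb E[\ell_{N+j}\,|\,A]$. Given $A$, the output of OSM+ has this mean and variance at most $1/L$. This proves the first claim.

If the error tended to zero for all $j$, then $\mathbb E\mathcal M_j=\mathbb E\mathcal L_j$ for all $j$. Theorem 2.4(iii) and Proposition 4.4 rule this out. ∎

For $\rho$ close to one and $x>0$, the mean true memory at lag $N+x/\varepsilon$ is approximately $e^{-x}/2$. OSM+ reports $1/(1+e^x)$, which is too large by a factor that tends to two as $x$ grows.

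## 5 Discussion

The failure described above comes from passing through the Krylov matrix. As a function of $A$, the memory curve is well conditioned.

**Proposition 5.1.** *Let $A$ satisfy (3.1), and let $E\in\mathbb M_N$ satisfy $\|E\|\le(1-r)/(2M)$. At every lag, the curves (2.1) of $A$ and $A+E$ differ by at most $8NM\|E\|/(1-r)$.*

*Proof.* For $|z|\le1$ and $0\le t\le1$, a Neumann series gives $\|(I-z(A+tE))^{-1}\|\le2M/(1-r)$. So $\rho(A+E)<1$, and $\log\det(I-z(A+tE))$ has $t$-derivative of modulus at most $2NM\|E\|/(1-r)$. The two Blaschke products thus differ by at most $4NM\|E\|/(1-r)$ on the circle. Both are unit vectors in $H^2$, so the sums in (2.1) differ by at most twice this amount. ∎

The eigenvalues returned by a backward stable solver with $O(\log(NM/(1-r)))$ bits therefore determine the curve to any fixed accuracy. One can evaluate $B$ on a grid of the unit circle, take a discrete Fourier transform, and sum the squared coefficients. This is the all-pass representation familiar from signal processing, and it requires no mask.

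Our analysis has three limits. Theorem 3.3 is asymptotic and its constant $120$ is not optimized, so fixed precision is covered only under the error models of Proposition 3.5 and Section 4. The lag-by-lag limit is proved only for the model (4.1), and propagated errors might produce a different profile within the step. Finally, we treat the singular value decomposition of the stored matrix as exact.

None of our results affects the explanation of the memory gap or the mask neutrality theorem in Ballarin et al. (2024).

## 6 Conclusion

A memory curve can be far from a step only if the Krylov vectors are exponentially close to being linearly dependent. Rounding destroys this near-dependence, and the subspace methods then return the curve of a delay line. Under Gaussian errors, the edge of the computed step has a universal shape that retains only the spectral radius of the reservoir. Averaging over masks removes the variance of this output but not its bias. The true curve can instead be computed from the eigenvalues through formula (2.1).

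## Appendix A: Proof of Proposition 4.2

All statements below hold with probability tending to one.

*Symmetric reservoirs.* Condition (S1) is immediate. Let $\nu$ be the spectral measure of $(A/\rho)^2$ at $\mathbf C/\|\mathbf C\|$. It is a probability measure on $[0,1]$ with $\nu(\{1\})\ge N^{-2}$. Let $\nu_\tau$ be the probability measure proportional to $x^\tau d\nu(x)$. For $\tau\ge N/2$, it gives mass at most $N^2e^{-\sqrt N/2}$ to $[0,1-N^{-1/2}]$. Since $d_{\tau+1}^2/d_\tau^2=\rho^2\int x\,d\nu_\tau$, condition (S2) follows.

For $\pi_N(x)=(x^2-\rho^2)^k$, we have
$$\frac{\|\pi_N(A)\mathbf k_\tau\|^2}{d_\tau^2}\le\int(1-x)^{2k}d\nu_\tau\le N^{-k}+N^2e^{-\sqrt N/2}.$$
Any integer $k>2\kappa$ gives (S3).

*Gaussian reservoirs.* We use three known facts about $X$.

1. It has an eigenvector matrix of condition number at most $N^4$ (Banks et al., 2020, Theorem 1.7). This gives (S1).

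2. Its outermost eigenvalues are nonreal. In the upper half-plane, at radial scale $(\log N)^{-1/2}$, they converge to a Poisson process with uniform arguments (Rider and Sinclair, 2014, Theorems 1.1–1.3 and Corollary 1.4). Hence $A$ has one pair $\lambda,\bar\lambda$ of modulus $\rho$, with $|\mathrm{Im}\,\lambda|\ge N^{-1/4}$. All its other eigenvalues have modulus at most $\rho(1-N^{-2/3})$.

3. On the invariant plane of a pair $x\pm iy$, the matrix $X$ acts in a suitable orthonormal basis as $\left(\begin{smallmatrix}x&b_1\\-b_2&x\end{smallmatrix}\right)$, with $b_1b_2=y^2$. Given the eigenvalues, $\Delta=|b_1-b_2|$ has density proportional to $\Delta e^{-\Delta^2/2}(\Delta^2+4y^2)^{-1/2}$. This comes from the real Schur decomposition in Edelman (1997).

Let $\mathbf v$ be a unit eigenvector for $\lambda$. Then $|\mathbf v^\top\mathbf v|=\Delta/\sqrt{\Delta^2+4y^2}$. By fact 3, $\Delta$ is stochastically dominated by a Rayleigh variable, and by fact 2, $|y|\to\infty$. So $\mathbf v^\top\mathbf v\to0$ in probability.

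The coefficient of $\mathbf v$ in the eigenvector expansion of $\mathbf C$ is $\omega=\mathbf w^*\mathbf C$, where $\|\mathbf w\|\ge1$. Thus $|\omega|\ge1/N$, while $\|\mathbf C\|\le N$. Facts 1 and 2 give, uniformly in $\tau\ge N/2$,
$$\mathbf k_\tau=2\,\mathrm{Re}(\omega\lambda^\tau\mathbf v)+O\big(N^5\rho^\tau e^{-N^{1/3}/2}\big).$$
The first term has squared norm $2|\omega|^2\rho^{2\tau}(1+O(|\mathbf v^\top\mathbf v|))$, which proves (S2). It is annihilated by $\pi_N(A)=(A-\lambda)(A-\bar\lambda)$, which proves (S3). ∎
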